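# Rewriting Tree-like Queries with Negation and Few Variables: Unconditional Lower Bounds for OWL 2 QL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether tree-like conjunctive queries have polynomial-size first-order rewritings in OWL 2 QL is known to depend on open problems in circuit complexity. This paper studies how many variables a rewriting must be allowed before that dependence begins. For every $k\le c\log n/\log\log n$, we give a linear query and an ontology of depth 2, of total size at most $n$, whose existential rewritings with $k$ variables have size $n^{\Omega((\log n)/k)}$. Negated atoms and inequalities are allowed, and no complexity assumption is made. The range of $k$ is optimal up to a constant factor: with $O(\log n/\log\log n)$ variables, Boolean linear queries have polynomial-size existential rewritings on data with at least $\log n$ individuals, and on all data iff $\mathrm{NL/poly}\subseteq\mathrm{NC}^1$. For Boolean tree-shaped queries and arbitrary ontologies, we allow any fixed number $j$ of quantifier blocks and prove an unconditional bound of $2^{n^{c/j}}$ for $n^{c/j}$ variables. For $j\ge2$, a superpolynomial bound for $O(n^{1/(j-1)})$ variables would imply $\mathrm{NP/poly}\not\subseteq\mathrm{NC}^1$.

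## I. Introduction

In ontology-based data access, a conjunctive query (CQ) $q$ is posed over a data instance $\mathcal A$ together with an ontology $\mathcal T$, and one asks whether $\mathcal T,\mathcal A\models q$. In OWL 2 QL, the pair $(q,\mathcal T)$ can be compiled into a first-order (FO) *rewriting* that is evaluated directly on the data [1]. The cost of this approach depends on the size of the rewriting. It also depends on the number of variables, which bounds the arity of the intermediate relations.

**Succinctness of Query Rewriting.** Rewritings without negation are well understood. For tree-shaped CQs, positive existential (PE) rewritings may be exponentially large [2]. Bienvenu, Kikot and Podolskii [3, Thm. 13] proved a bound of $n^{\Omega(\log n)}$ already for linear CQs and ontologies of depth 2.

With negation, these bounds become conditional. Linear CQs have polynomial-size FO-rewritings iff $\mathrm{NL/poly}\subseteq\mathrm{NC}^1$ [3, Thm. 15], and the tree-shaped case is tied to $\mathrm{NP/poly}\subseteq\mathrm{NC}^1$ [2], [4]. The proofs evaluate the rewriting on data with a single individual, where a formula with negated atoms is just an arbitrary Boolean formula.

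**Number of Variables.** The short rewritings behind these equivalences use linearly many variables, and those obtained from special constants [6] use polynomially many. Few variables suffice for nonrecursive Datalog rewritings of linear CQs [5], but these are programs and can share subexpressions.

Outside the ontology setting, Berkholz and Chen [7] proved exponential bounds for compiling PE-queries into negation-free formulas with boundedly many variables. Vinall-Smeeth [8] proved an exponential gap between FO with $k$ and with $k+1$ variables. Neither result settles the following questions:

- Do the lower bounds for tree-like queries survive negation, without complexity assumptions, if the rewriting has few variables?
- If so, for how many variables?

**Contributions.** Table 1 summarizes our answers. The class $\Sigma_j$ consists of formulas with $j$ blocks of quantifiers and unrestricted nesting of $\wedge$ and $\vee$.

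| Boolean queries, ontologies | Rewriting | Unconditional lower bound | Polynomial size |
|---|---|---|---|
| linear, depth 2 | $\Sigma_1$ | $n^{c(\log n)/k}$ for $k\le c\frac{\log n}{\log\log n}$ (Thm. 5) | for $k=O(\frac{\log n}{\log\log n})$ iff $\mathrm{NL/poly}\subseteq\mathrm{NC}^1$ (Thm. 6) |
| tree-shaped, arbitrary | $\Sigma_j$, $j$ fixed | $2^{n^{c/j}}$ for $k\le n^{c/j}$ (Thm. 11) | for $k=O(n^{1/(j-1)})$, $j\ge 2$, if $\mathrm{NP/poly}\subseteq\mathrm{NC}^1$ (Thm. 12) |

*Table 1. Rewritings with $k$ variables, for pairs of size $n$. Here $c>0$ is a constant.*

Our main result extends the lower bound of [3] for linear queries to existential rewritings with negation. It holds up to $\Theta(\log n/\log\log n)$ variables, at which point the question becomes equivalent to the open problem. On data with at least $\log n$ individuals, both sides of this threshold are unconditional. For tree-shaped queries we also handle quantifier alternation, and for fixed $j\ge2$ the threshold is $n^{\Theta(1/j)}$.

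Both proofs use Razborov's approximation method [9], with robust sunflowers and spread families in the style of [10], [11]. For linear queries, we use a parity-based function of the kind studied in [12], and a counting argument inspired by the time–space bounds of [13]. For tree-shaped queries, we use Andreev's function [14], with test distributions similar to those of [15]. We combine it with Håstad's switching lemma [16] and random projections [17].

Jukna and Lingas [18] also extend monotone bounds to circuits with few negated variables per term. Their loss is exponential in that number or in the minterm length, which is too large for our purpose. Lemma 9 avoids it by using sparse inputs.

The longer proofs are given in the appendix.

## II. Preliminaries

### A. Queries and Ontologies

We use the notation of [3]. An ontology consists of axioms $\tau(x)\to\tau'(x)$ and $\varrho(x,y)\to\varrho'(x,y)$. Here $\varrho$ is a binary predicate or its inverse, and $\tau(x)$ is $A(x)$ or $\exists y\,\varrho(x,y)$. We call $\tau(x)$ and $\varrho(x,y)$ *basic statements*. Each has a short PE-rewriting with two variables.

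We omit disjointness axioms. Our lower bounds do not use them, and in the upper bounds they add one short disjunct that tests inconsistency.

Data instances are nonempty. CQs are connected, and Boolean unless answer variables are shown. A CQ is *tree-shaped* if its graph is a tree, and *linear* if its graph is a path. The *size* of a pair is $|q|+|\mathcal T|$.

The *canonical model* is obtained by applying every axiom to every element that satisfies its left-hand side. Below each individual it has a tree of nulls, determined by the basic statements entailed for that individual. We have $\mathcal T,\mathcal A\models q$ iff $q$ maps homomorphically into this model, and nulls of depth at most $2|\mathcal T|+|q|$ suffice. The *depth* of $\mathcal T$ is the greatest possible depth of a null.

### B. Rewritings and Quantifier Blocks

A *rewriting* of $(q,\mathcal T)$ is a constant-free FO sentence, possibly with equality, that holds in $\mathcal A$ iff $\mathcal T,\mathcal A\models q$. Its size is the number of nodes in its syntax tree. It *has $k$ variables* if it uses at most $k$ variable names, which may be requantified.

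Let $\Sigma_0$ be the set of atoms. Let $\Sigma_{j+1}$ be the closure of the $\Sigma_j$-formulas and their negations under $\wedge$, $\vee$ and $\exists$. The $\Sigma_1$-formulas are called *existential*. An *instance* of a formula is the formula together with an assignment to the $k$ variables. Logarithms are binary.

### C. Spread Random Sets

Given numbers $\pi_\omega$, we write $\pi(C)=\prod_{\omega\in C}\pi_\omega$.

**Lemma 1.** *Let $Y\subseteq\Omega$ contain each $\omega$ independently with probability $\pi_\omega>0$. Let $B$ be an independent random set with $|B|\le\ell$ and $\Pr[C\subseteq B]\le\lambda^{|C|}\pi(C)$ for all $C$, where $\lambda\ell\le1$. Then*
$$\delta(Y)=\mathbb E_B\big[\mathbf 1\{B\subseteq Y\}/\pi(B)\big]$$
*is the density of $Y\cup B$ with respect to $Y$, and $\Pr[\delta(Y)<1/2]\le\exp(-1/(16\lambda\ell))$.*

*Proof.* For fixed $B$, the set $Y\cup B$ is distributed as $Y$ conditioned on $B\subseteq Y$. This gives the first assertion.

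Janson's inequality [19] extends to nonnegative weights by repetition and continuity. It gives $\Pr[\delta\le1-t]\le\exp(-t^2/(2\bar\Delta))$, where, for an independent copy $B'$ of $B$,
$$\bar\Delta=\mathbb E\Big[\frac{\mathbf 1\{B\cap B'\ne\emptyset\}}{\pi(B\cap B')}\Big]\le\mathbb E\sum_{\emptyset\ne C\subseteq B}\lambda^{|C|}\le(1+\lambda)^\ell-1\le2\lambda\ell .$$
Take $t=1/2$. ∎

## III. Succinctness Results for Linear Queries

We keep essentially the queries of [3, Sec. III-B] and change the data. Each Boolean variable receives a private individual, which is present iff the variable is true. An existential formula cannot detect an absent individual, so it computes monotonically. However, its variables now range over many individuals and can serve as memory, so we need more than a monotone formula bound.

### A. Branching Programs and Star-Shaped Data

A *program* $P$ is a directed acyclic graph with a source, a distinct sink, and a Boolean variable on every edge. It *accepts* a set $\sigma$ of variables if some source–sink path has all its labels in $\sigma$. List its edges $e_1,\dots,e_p$ in topological order and put $K=2p+1$. The *jumps* are the pairs

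- $(0,2i-1)$, if $e_i$ leaves the source;
- $(2i,2i'-1)$, if $e_{i'}$ starts where $e_i$ ends;
- $(2i,K)$, if $e_i$ enters the sink.

Let
$$q_P=\exists\vec y\,\exists\vec z\ \bigwedge_{i=1}^K S_i(y_{i-1},z_i)\wedge S_i'(z_i,y_i).$$
For every jump $J=(g,h)$, the depth 2 ontology $\mathcal T_P$ contains
$$\begin{aligned}
&B(x)\to\exists y\,R_J(x,y), &&\exists y\,R_J(y,x)\to\exists y\,R'_J(x,y),\\
&R_J(x,y)\to S_{g+1}(x,y), &&R_J(x,y)\to S'_h(y,x),\\
&R'_J(x,y)\to S'_i(x,y), &&R'_J(x,y)\to S_{i+1}(y,x)\qquad(g<i<h).
\end{aligned}$$
The instance $\mathcal A_\sigma$ contains $B(a)$. For every edge $e_i$ whose label $\xi$ is in $\sigma$, it also contains $S_{2i}(a,b_\xi)$ and $S'_{2i}(b_\xi,a)$.

**Lemma 2.** *$\mathcal T_P,\mathcal A_\sigma\models q_P$ iff $P$ accepts $\sigma$.*

*Proof.* Only $a$ can have an outgoing $S_1$-edge, so a homomorphism sends $y_0$ to $a$. Suppose it sends $y_g$ to $a$, where $g<K$.

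If $g=2i-1$, then $z_{g+1}$ must go to $b_\xi$, for the label $\xi$ of $e_i$, and $y_{g+1}$ must go to $a$. This is possible iff $\xi\in\sigma$.

If $g$ is even, then $z_{g+1}$ must go to the null $aR_J$ of some jump $J=(g,h)$. The subsequent variables are forced to alternate between $aR_J$ and $aR_JR'_J$, until $y_h$ returns to $a$.

Homomorphisms therefore correspond to accepting paths. ∎

### B. The Grid Function and Its Approximation

Let $m$ be large, $L=\lfloor m^{1/20}\rfloor$ and $r=400k$, and assume $r\le\sqrt L$. Let $G=(V,E)$ be the grid with $r$ rows and $L$ columns, so $|E|\le m^{1/10}$.

There is a Boolean variable $(v,\alpha)$ for every vertex $v$ and every map $\alpha$ from the edges at $v$ to $[m]$. A *labelling* $x\colon E\to[m]$ gives the set $\sigma^+(x)$ of variables $(v,\alpha)$ with $\alpha\subseteq x$.

Our program $P$ accepts $\sigma$ iff $\sigma\supseteq\sigma^+(x)$ for some $x$. It visits the vertices column by column, remembering the labels of the at most $r+1$ edges between visited and unvisited vertices. Hence $(q_P,\mathcal T_P)$ has size $m^{O(k)}$.

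We add the same $m$ dummy individuals to every $\mathcal A_\sigma$, using a fresh unary predicate. Each $\mathcal A_\sigma$ is an induced substructure of the *full instance*, in which $\sigma$ contains all variables. The domain $\Delta$ of the full instance has at most $m^5$ elements.

Fix $\chi\colon V\to\mathbb F_2$ with sum 1. A *colouring* $u\colon E\times[m]\to\mathbb F_2$ gives the set
$$\sigma^-(u)=\Big\{(v,\alpha):\sum_{e\ni v}u(e,\alpha_e)=\chi(v)\Big\}.$$
Summing over all vertices shows that $P$ rejects $\sigma^-(u)$. A sentence *separates* if it is true in every $\mathcal A_{\sigma^+(x)}$ and false in every $\mathcal A_{\sigma^-(u)}$.

Write $\partial U$ for the set of edges with exactly one end in $U\subseteq V$. A *record* is a triple $(U,F,\alpha)$ with $\partial U\subseteq F\subseteq E$ and $\alpha\colon F\to[m]$. A family of records is *thin* if, for all $U$, $F_0\subseteq F$ and $\alpha_0\colon F_0\to[m]$, it has at most $m^{|F\setminus F_0|/2}$ members $(U,F,\alpha)$ with $\alpha\supseteq\alpha_0$.

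In the next lemma, literals count as leaves of the syntax tree.

**Lemma 3.** *Let $\varphi$ be a separating $\Sigma_1$-sentence with $k$ variables and size at most $2^{m^{1/5}}$. There are thin families $\mathcal R(\nu,\beta)$, indexed by the nodes $\nu$ of $\varphi$ and by $\beta\in\Delta^k$, with the following property. For every labelling $x$, there are sets $U_\nu\subseteq V$ such that:*

1. *If $U_\nu\neq\emptyset$, then $(U_\nu,F_\nu,x|_{F_\nu})\in\mathcal R(\nu,\beta_\nu)$ for some $F_\nu$ and $\beta_\nu$.*
2. *The set is $V$ at the root and empty at every leaf.*
3. *At an $\wedge$- or $\vee$-node, the set is contained in the union of the children's sets. At an $\exists$-node, it has at most one vertex outside the child's set.*

Thus the formula must assemble the grid piece by piece, and doing so forces large boundaries at many different places. By thinness, each such boundary gives a short description of part of $x$. Counting these descriptions yields the following bound.

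**Theorem 4.** *Every separating $\Sigma_1$-sentence with $k$ variables has size $2^{\Omega(k\log^2m)}$.*

### C. Succinctness Results

**Theorem 5.** *There is $c>0$ such that the following holds for all large $n$ and all $1\le k\le c\log n/\log\log n$. There are a Boolean linear CQ and a depth 2 ontology, of total size at most $n$, whose $\Sigma_1$-rewritings with $k$ variables all have size at least $n^{c(\log n)/k}$. This holds even if correctness is required only on data with at least $\log n$ individuals.*

*Proof.* The pair above has size at most $m^{Ck}$, for a constant $C$. Take $m=\lfloor n^{1/(Ck)}\rfloor$. If $c$ is small, then $m\ge(\log n)^{50}$. So $r\le\sqrt L$, and every $\mathcal A_\sigma$ has at least $\log n$ individuals. By Lemma 2, a rewriting separates. Now apply Theorem 4, noting that $k\log^2m=\Omega((\log^2n)/k)$. ∎

This bound is superpolynomial throughout its range. The next theorem limits how far it can be improved.

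**Theorem 6.** *Consider pairs of size $n$ consisting of a Boolean linear CQ and an arbitrary ontology.*

1. *They have PE-rewritings of size $n^{O(\log n)}$ with $O(1)$ variables.*
2. *On data with at least $\log n$ individuals, they have polynomial-size $\Sigma_1$-rewritings with $O(\log n/\log\log n)$ variables.*
3. *They have such rewritings on all data iff $\mathrm{NL/poly}\subseteq\mathrm{NC}^1$.*

## IV. Succinctness Results for Tree-Shaped Queries

A second quantifier block can detect absent individuals, so a different argument is needed. We nest $j$ levels of a hard function, separated by large disjunctions. We then remove one quantifier block at the price of one level. The notation of this section is independent of Section III.

### A. Nested Functions and Tree-Shaped Queries

Let $a$ be a large integer, $m$ the least prime with $m\ge a^{48}$, and
$$E=\mathbb F_m^2,\qquad N=2^{24a^5},\qquad M=N^{1/3},\qquad r=a^3 .$$
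For $\sigma\subseteq E$, let $f(\sigma)=1$ iff $\sigma$ contains the graph of a polynomial of degree less than $a^9$.

Take a CNF of size $m^{O(1)}$ in variables $z_1,\dots,z_b$, which include a variable $z_e$ for each $e\in E$. Choose it so that its satisfying assignments, restricted to the $z_e$, are exactly these graphs. Let $\mathcal C$ list its clauses, followed by the unit clauses $C_e=(\neg z_e)$.

As in [2], the ontology generates a tree of truth assignments. For all $\beta,\beta'\in\{0,1\}$, all $C\in\mathcal C$ and all applicable $i$, let $\mathcal T$ contain:

- $A(x)\to\exists y\,P_{1\beta}(x,y)$ and $\exists y\,P_{i\beta}(y,x)\to\exists y\,P_{i+1,\beta'}(x,y)$;
- $P_{i\beta}(x,y)\to D(x,y)$ and $P_{i\beta}(x,y)\to S_C(y,x)$;
- $\exists y\,P_{i\beta}(y,x)\to\exists y\,O_C(x,y)$, if setting $z_i=\beta$ satisfies $C$;
- $O_C(x,y)\to S_C(x,y)$ and $\exists y\,O_C(y,x)\to\exists y\,V(x,y)$;
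- $\exists y\,V(y,x)\to\exists y\,V(x,y)$ and $\exists y\,V(y,x)\to G(x)$;
- $V(x,y)\to\varrho(x,y)$, for $\varrho\in\{D,S_C,R_C\}$.

Write $\varrho^b$ for a path of $b$ atoms. Put $q_0(x)=G(x)$ and
$$q_{i+1}(x)=\exists y\Big(D^b(x,y)\wedge\bigwedge_{C\in\mathcal C}\exists y'\exists x'\big(S_C^b(y,y')\wedge R_C(y',x')\wedge q_i(x')\big)\Big).$$
The query $q=\exists x\,(\mathit{Top}(x)\wedge q_j(x))$ is tree-shaped, and $(q,\mathcal T)$ has size $a^{O(j)}$.

The data is a forest whose *nodes* come in *bundles* of $N$. The roots form one bundle, have level $j$ and satisfy $\mathit{Top}$. Every node of level $i\ge1$ satisfies $A$. For each $e\in E$, it has a bundle of $R_{C_e}$-successors of level $i-1$. Only the facts $G(c)$ at level 0 vary.

A node $c$ of level 0 is *good* if $G(c)$ holds. A higher node is *good* if $f$ accepts the set of those $e$ whose bundle contains a good node.

**Lemma 7.** *$\mathcal T,\mathcal A\models q$ iff some root is good.*

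*Proof.* We show by induction that $q_i$ holds at a node $c$ of level $i$ iff $c$ is good. The $D$-path selects an assignment.

If the assignment satisfies $C$, then the $S_C$-path can turn into an $O_C$-null. The rest of that branch then maps along the $V$-path below it.

Otherwise the $S_C$-path must return to $c$. The branch then requires an $R_C$-successor of $c$ that satisfies $q_{i-1}$.

So the assignment must satisfy the CNF, and bundle $e$ must contain a good node whenever $z_e=1$. These conditions also suffice. ∎

### B. Removing One Quantifier Block

We first turn a quantifier block into a circuit of small depth, by a special case of the construction in [20].

**Lemma 8.** *Let $\psi$ have size $s$ and $k$ variables, and be built from formulas $\psi_1,\psi_2,\dots$ by $\wedge,\vee,\exists$. Over a domain $\Delta$, each instance of $\psi$ is computed from constants and instances of the $\psi_i$ by a monotone circuit. The circuit has binary AND gates, unbounded OR gates, size $(s|\Delta|^k)^{O(1)}$ and depth $O(\log s)$.*

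Fix a constant $c_0$ such that these circuits have size at most $N^{c_0a}$ and depth at most $c_0a$ whenever $s\le2^a$ and $s|\Delta|^k\le N^a$.

Call a Boolean function *simple* if both it and its negation have DNFs of width at most $2r$. Call it *shallow* if it is computed from simple functions by a circuit within these bounds. A shallow function has a DNF of width $w=2r\cdot2^{c_0a}$.

A *layer* is a set of at most $N^a$ nodes, divided into bundles of $N$. Node $c$ has Boolean variables $x_{c,e,z}$, for $e\in E$ and $z\in[M]$. Its *value* is $f(\{e:x_{c,e,z}=1\text{ for some }z\})$.

We describe inputs by sets of pairs $(c,e)$ and triples $(c,e,z)$. A set makes $x_{c,e,z}$ true iff it contains both $(c,e)$ and $(c,e,z)$. Define
$$\theta_{(c,e)}=m^{-1/2},\qquad\theta_{(c,e,z)}=M^{-1/2},\qquad\pi_\omega=\theta_\omega^{1/(10r)} .$$
Each node $c$ has two random *contents*, all chosen independently:

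- For $X_c$, choose a uniform polynomial of degree less than $a^9$. For each $e$ on its graph, include $(c,e)$ and one uniform triple $(c,e,z)$.
- For $Y_c$, include each pair or triple $\omega$ of $c$ independently with probability $\pi_\omega$.

For a set $\Lambda$ of nodes, $X_\Lambda$ and $Y_\Lambda$ denote the unions of their contents. The content $X_c$ always gives value 1, while $Y_c$ almost always gives value 0. Nevertheless, a shallow function that rarely accepts $Y_\Lambda$ almost never accepts $X_\Lambda$.

**Lemma 9.** *Let $h$ be a shallow function of the variables of the nodes in $\Lambda$, and suppose $\Pr[h(Y_\Lambda)=1]<\frac12N^{-1/10}$. Then, with probability at least $1-N^{c_0a-r}$, we have $h(X_{\Lambda'})=0$ for every $\Lambda'\subseteq\Lambda$.*

Combining this with the switching lemma gives the induction step.

**Theorem 10.** *Consider at most $N^a$ shallow functions on a layer. One can select $M$ nodes in each bundle, and replace every $x_{c,e,z}$ by a constant or, if $c$ is selected, by a new variable $y_c$, so that:*

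- *each selected node $c$ has value $y_c$, and all other nodes have value 0;*
- *all the given functions become simple.*

### C. Succinctness Results

**Theorem 11.** *There is a constant $C$ such that the following holds for all $a\ge C$ and $1\le j\le a/5$. There are a Boolean tree-shaped CQ and an ontology, of total size at most $a^{Cj}$, whose $\Sigma_j$-rewritings with at most $a/(5j)$ variables all have size greater than $2^a$.*

For fixed $j$ and large $n$, taking $a=\lfloor n^{1/(Cj)}\rfloor$ gives the bound in Table 1.

*Proof.* Suppose that $\varphi$ is such a rewriting of the pair above, of size at most $2^a$. The forest has at most $N^{4j}$ nodes. So the subformulas of $\varphi$ have at most $2^aN^{4a/5}\le N^a$ instances, each a Boolean function of the $G$-facts.

For $i=0,\dots,j$, we select $M$ nodes in every bundle of level $i$ and express the $G$-facts in terms of variables $y_c$ for the selected nodes. We maintain two properties:

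- A node $c$ of level $i$ is good iff it is selected and $y_c=1$.
- All instances of $\Sigma_i$-subformulas are simple.

For $i=0$, select arbitrarily and make the other $G$-facts false. Given stage $i$, the nodes of level $i+1$ form a layer. The instances of $\Sigma_{i+1}$-subformulas are shallow by Lemma 8, so Theorem 10 gives stage $i+1$.

At stage $j$, the sentence $\varphi$ is simple. By Lemma 7, it computes the disjunction of $M>2r$ variables, which is not simple. ∎

The dependence of the number of variables on $j$ cannot be removed without separating complexity classes.

**Theorem 12.** *Suppose $\mathrm{NP/poly}\subseteq\mathrm{NC}^1$, and let $j\ge2$. Then every Boolean tree-shaped CQ and ontology of total size $n$ have a $\Sigma_j$-rewriting of size $n^{O(j)}$ with $O(n^{1/(j-1)})$ variables.*

For $j=\lceil\log n\rceil$, this gives size $n^{O(\log n)}$ with $O(1)$ variables. So an exponential bound for every constant number of variables, with no restriction on alternation, would also imply $\mathrm{NP/poly}\not\subseteq\mathrm{NC}^1$.

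**Remark 13.** Bounds obtained from data with one individual disappear when two special constants are available [6]. Theorems 5 and 11 do not: their proofs are unchanged if every data instance contains a fixed number of extra constants that the rewriting may mention.

## V. Conclusion

We have shown that the lower bounds for tree-like queries survive negation without complexity assumptions, provided that variables and alternation are limited. For existential rewritings of linear queries, the limit is $\Theta(\log n/\log\log n)$ variables. For tree-shaped queries and a fixed number $j\ge2$ of quantifier blocks, it is $n^{\Theta(1/j)}$.

We leave open the case of linear queries with two or more blocks. The method of Section IV does not apply there, because its data instances are large enough for a single variable to store a state of the branching program.

## Proofs for Section III

### Proof of Lemma 3

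A colouring $u$ *satisfies* a record $(U,F,\alpha)$ if
$$\sum_{e\in\partial C}u(e,\alpha_e)=\sum_{v\in C}\chi(v)$$
for every component $C\subseteq U$ of $G-F$.

If $\alpha$ and $\alpha'$ agree on $F\cap F'$, the *join* of two records is $(U\cup U',F\cup F',\alpha\cup\alpha')$. A colouring that satisfies the join satisfies both records, because their equations are sums of its equations.

We define $\mathcal R(\nu,\beta)$ bottom-up, starting from the following family:

- At a literal, take the empty record if the literal holds under $\beta$ in the full instance. Otherwise take no record.
- At an $\vee$-node, take the union of the children's families.
- At an $\wedge$-node, take all joins of one record from each child.
- At a node $\exists z$ with child $\nu'$, take the records of $\mathcal R(\nu',\beta[z\mapsto d])$ for all $d\in\Delta$. If $d=b_{(v,\alpha)}$, first join them with $(\{v\},\partial\{v\},\alpha)$, discarding incompatible ones.

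While the family is not thin, *pluck* it as follows. Choose $U,F,F_0,\alpha_0$ that violate thinness, with $F_0$ maximal. Let $\mathcal P$ be the set of members $(U,F,\alpha)$ with $\alpha\supseteq\alpha_0$. Replace $\mathcal P$ by the single record $(U_0,F_0,\alpha_0)$, where $U_0$ is the union of the components of $G-F_0$ contained in $U$. Since $|\mathcal P|\ge2$, the process terminates.

Given $x$, fix a witness for the truth of $\varphi$ in $\mathcal A_{\sigma^+(x)}$, starting with all variables assigned to $a$. The witness chooses a child at each $\vee$-node it reaches and an element at each $\exists$-node.

Following it bottom-up gives a record that agrees with $x$ at each of its nodes. Indeed, plucking preserves agreement and can only shrink $U$. Give the empty set to all other nodes. This proves every assertion except that the set at the root is $V$.

**Claim.** *In a plucking step, suppose that $u$ satisfies $(U_0,F_0,\alpha_0)$. Then there is $t\colon F\setminus F_0\to\mathbb F_2$ such that $u$ satisfies every member of $\mathcal P$ with $u(e,\alpha_e)=t_e$ on $F\setminus F_0$.*

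*Proof of claim.* Consider a component $D$ of $G-F_0$. Contracting the components of $G-F$ inside it gives a connected multigraph with edges from $F\setminus F_0$. The required equations prescribe the parity of $t$ at those of its vertices that lie in $U$.

Such a system is solvable if some vertex is unconstrained, which is the case when $D\not\subseteq U$. It is also solvable if the prescribed parities sum to zero. When $D\subseteq U$, that is exactly the equation of $D$ in $(U_0,F_0,\alpha_0)$. *(end proof of claim)*

Call $u$ *typical* if, for every plucking step and every $t$, some member of $\mathcal P$ has $u(e,\alpha_e)=t_e$ on $F\setminus F_0$.

Fix a step and $t$, and let $u$ be uniform. Put $Y=\{(e,i):e\in F\setminus F_0,\ u(e,i)=t_e\}$. Let $B$ be the graph of $\alpha$ on $F\setminus F_0$, for a uniform member of $\mathcal P$. Maximality of $F_0$ gives $\Pr[C\subseteq B]\le m^{-|C|/2}$. By Lemma 1, with $\lambda=2m^{-1/2}$ and $\ell=m^{1/10}$, no member fits $t$ with probability at most $\exp(-m^{2/5}/32)$.

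The number of pairs of a step and a map $t$ is at most
$$2^{m^{1/5}}\cdot m^{5k}\cdot2^{|V|}(m+1)^{|E|}\cdot2^{|E|}\le2^{2m^{1/5}} .$$
So $u$ is atypical with probability less than $2^{-|E|}$.

Now let $u$ be typical, and let $\beta$ take its values in $\mathcal A_{\sigma^-(u)}$. If $u$ satisfies a record in $\mathcal R(\nu,\beta)$, then the subformula at $\nu$ holds under $\beta$ in $\mathcal A_{\sigma^-(u)}$. This follows by induction. The claim undoes the plucking steps, and at an $\exists$-node the extra join ensures that $d$ is present. Since $\varphi$ separates, no typical $u$ satisfies the record at the root.

By the argument of the claim with $F_0=\emptyset$, a record with $U\ne V$ is satisfied with probability at least $2^{-|E|}$, and hence by some typical $u$. So $U=V$ at the root. ∎

### Proof of Theorem 4

Let $s$ be the size of the sentence. We may assume $s\le2^{m^{1/5}}$ and apply Lemma 3.

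Identify an interval $I$ of columns with the subgrid it induces, and let $|I|$ be its number of columns. A node $\nu$ is *big* on $I$ if $U_\nu$ contains more than $3r/4$ of the rows of $I$. It is *small* on $I$ if $U_\nu$ is disjoint from more than $3r/4$ of them. Both properties pass to subintervals.

Suppose that $|I|\ge r$ and that $F_\nu$ has fewer than $r/4$ edges in $I$. Then some column and more than $3r/4$ rows of $I$ avoid $F_\nu$. They form a connected subgraph that avoids $\partial U_\nu$, so $\nu$ is big or small.

Put $z_0=(r\log L)/48$. For each labelling $x$, we run a procedure that writes a transcript. It maintains a connected part $\Pi$ of the syntax tree, an interval $I$ and a set $Z\subseteq E$. Initially these are the whole tree, the whole grid and $\emptyset$. The invariants are:

- The top node of $\Pi$ is big on $I$.
- Every node outside $\Pi$ whose parent is in $\Pi$ is small on $I$.
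- $|Z|<z_0$, and fewer than $r/8$ edges of $Z$ lie in $I$.
- $|I|\ge L\cdot2^{-24|Z|/r}$, and hence $|I|>\sqrt L\ge r$.

By Lemma 3, a big node has a child that is not small. So $\Pi$ has at least two nodes. In each round, choose canonically a node $\nu$ such that cutting the edge above it splits $\Pi$ into parts of size at most $\frac34|\Pi|$.

If $\nu$ is big or small, write down which.

Otherwise $\gamma=|F_\nu\setminus Z|>r/8$. Write down $\beta_\nu$ and the record at $\nu$, and add $F_\nu$ to $Z$. If now $|Z|\ge z_0$, stop.

If we did not stop, $I$ contains fewer than $2\gamma$ edges of $Z$. Put $J=\lceil16\gamma/r\rceil\le24\gamma/r$. For the updated $Z$ we have $|I|2^{-J}\ge L\cdot2^{-24|Z|/r}>1$. So $I$ has $J$ disjoint subintervals of length $\lfloor|I|/J\rfloor\ge|I|2^{-J}$. Replace $I$ by the first one that has fewer than $r/8$ edges of $Z$. Now $\nu$ is big or small.

Finish the round by keeping the lower part of $\Pi$ if $\nu$ is big, and the upper part otherwise. The invariants are preserved. Since $\Pi$ shrinks and never becomes a single node, the procedure stops with $|Z|\ge z_0$ within $1+\log_{4/3}s$ rounds.

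We now count transcripts. The entries written so far determine $\Pi$, $I$, $Z$ and $x|_Z$. Given these and $\gamma>r/8$, a record entry has at most

- $m^{5k}\le m^{\gamma/10}$ choices for $\beta_\nu$;
- $2^{|Z|}m^{\gamma/10}$ choices for $F_\nu$;
- $2^{|Z|+\gamma+1}$ choices for $U_\nu$, which is determined by $\partial U_\nu\subseteq F_\nu$ and one more bit;
- $m^{\gamma/2}$ choices for the labels, by thinness.

Since $4^{|Z|}\le L^{r/24}\le m^{\gamma/60}$, there are at most $m^{3\gamma/4}$ such entries.

Give each of them weight $m^{-4\gamma/5}$, and give the entries "big" and "small" weight 1. The possible entries of a round have total weight at most $2+\sum_{\gamma\ge1}m^{-\gamma/20}\le3$. The product of the weights along a complete transcript is $m^{-4|Z|/5}$.

Each transcript arises from at most a fraction $m^{-|Z|}$ of the labellings. Summing over all transcripts gives
$$1\le\sum m^{-|Z|}\le m^{-z_0/5}\cdot3^{1+\log_{4/3}s}.$$
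Hence $\log s=\Omega(z_0\log m)=\Omega(k\log^2m)$. ∎

### Proof of Theorem 6

Let $y_1,\dots,y_p$ be the variables of the query in path order, and add dummy positions $0$ and $p+1$.

For $i<i'$, let $\tau_{ii'}(x,x')$ say that the part of the query from position $i$ to position $i'$ maps into the canonical model with $y_i\mapsto x$, $y_{i'}\mapsto x'$ and all intermediate variables sent to nulls. Conditions on dummy positions are void. These nulls lie in a subtree generated by one application of an axiom to one individual. Hence $\tau_{ii'}$ can be built from equalities and basic statements, as a PE-formula of polynomial size with $O(1)$ variables. Let $\tau_{p+1,p+1}$ be true.

The query is entailed iff there is a chain of $p+1$ steps $(x,i)\to(x',i')$ from position $0$ to position $p+1$, each satisfying $\tau_{ii'}(x,x')$. Halving this chain recursively gives the first statement.

For the second, let $d$ be least with $d^d\ge p+2$. Then $d=O(\log n/\log\log n)$, so $d\le\log n$ for large $n$. Quantify pairwise distinct elements $u_1,\dots,u_d$, and encode each position $i$ by a $d$-tuple $\langle i\rangle$ of them. Put $\psi_0(x,\vec v)=(\vec v=\langle p+1\rangle)$ and
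$$\psi_{t+1}(x,\vec v)=\exists x'\exists\vec v\,'\Big(\psi_t(x',\vec v\,')\wedge\bigvee_{i,i'}\big(\vec v=\langle i\rangle\wedge\vec v\,'=\langle i'\rangle\wedge\tau_{ii'}(x,x')\big)\Big).$$
Assert $\exists x\exists\vec v\,(\vec v=\langle0\rangle\wedge\psi_{p+1}(x,\vec v))$. Alternating the primed and unprimed names gives a polynomial-size sentence with $3d+O(1)$ variables. It is sound on all data, and complete on data with at least $d$ individuals. This way of storing guesses adapts [6], and a similar split by the size of the domain appears in [5].

For the third statement, consider whether the facts among elements $u_1,\dots,u_d$, not necessarily distinct, entail the query under the ontology. This is a function of the atoms over $u_1,\dots,u_d$. A polynomial-size nondeterministic branching program computes it by guessing the chain.

If $\mathrm{NL/poly}\subseteq\mathrm{NC}^1$, this function has a polynomial-size Boolean formula $F$. The sentence $\exists\vec u\,F$ is sound on all data, and complete on data with at most $d$ individuals. Its disjunction with the previous sentence is the required rewriting. The converse follows from [3, Thm. 15], whose hard queries are Boolean. ∎

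## Proofs for Section IV

### Proof of Lemma 8

Treat the $\psi_i$ as leaves, and write $[\nu,\beta]$ for the instance at node $\nu$. For a node $\mu$ equal to or below $\nu$, let $[\nu,\beta\mid\mu]$ be that instance with $\mu$ replaced by false.

Let $[\nu,\beta\mid\mu,\gamma]$ say that there are assignments along the path from $\nu$ to $\mu$ that lead from $\beta$ to $\gamma$, change only the variable being quantified, and satisfy all side conjuncts. For $\kappa$ on this path, we have
$$\begin{aligned}
[\nu,\beta]&=[\nu,\beta\mid\mu]\vee\textstyle\bigvee_\gamma\big([\nu,\beta\mid\mu,\gamma]\wedge[\mu,\gamma]\big),\\
[\nu,\beta\mid\mu]&=[\nu,\beta\mid\kappa]\vee\textstyle\bigvee_{\gamma'}\big([\nu,\beta\mid\kappa,\gamma']\wedge[\kappa,\gamma'\mid\mu]\big),\\
[\nu,\beta\mid\mu,\gamma]&=\textstyle\bigvee_{\gamma'}\big([\nu,\beta\mid\kappa,\gamma']\wedge[\kappa,\gamma'\mid\mu,\gamma]\big).
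\end{aligned}$$
If $\mu$ is a child of $\nu$, then $[\nu,\beta\mid\mu]$ and $[\nu,\beta\mid\mu,\gamma]$ are each a constant or an instance of the other child.

Split a whole subtree at an edge that leaves at most $3/4$ of it on each side. Split a subtree with a hole at the edge of its path where half of the size is passed. This leaves two parts of at most half the size, and at most one whole side subtree. Sizes fall by a constant factor every two rounds, so the depth is $O(\log s)$. There are $O(s^2|\Delta|^{2k})$ expressions in all. ∎

### Proof of Lemma 9

Write $X=X_\Lambda$, $Y=Y_\Lambda$ and $\varepsilon=N^{-r}=2^{-24a^8}$. Each triple belongs to $Y$ with probability $\rho=2^{-2a^2/5}$.

A set $K$ with $\theta(K)\ge\varepsilon^3$ has at most $72a^8\le a^9$ elements. The values of a random polynomial are $a^9$-wise independent, so
$$\Pr[K\subseteq X]\le\theta(K)^2\quad\text{whenever }\theta(K)\ge\varepsilon^3.\tag{1}$$

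We give each gate a set of *terms* $T=(T^+,T^-)$. At an input, they come from its DNF of width $2r$. A positive literal puts its pair and its triple into $T^+$, and a negative literal puts its triple into $T^-$. An OR gate takes the terms of its children, and an AND gate takes their pairwise unions. Thus $T^-$ always consists of at most $w$ triples.

A gate *accepts* $W$ if it has a term with $T^+\subseteq W$ and $T^-\cap W=\emptyset$. If the output accepts $W$, then $h(W)=1$. The converse holds for $W=X_{\Lambda'}$.

For a gate $g$, let
$$\mathrm{fail}_g(K,W)=\Pr_Y\big[\text{no term of }g\text{ has }T^+\subseteq K\cup Y\text{ and }T^-\cap(W\cup Y)=\emptyset\big].$$
Put $\eta_i=7^iw\rho$. For large $a$, this is at most $1/2$ whenever $i\le c_0a$.

At a gate $g$ of height $i$, we say that $K$ *explains* $W$ if $K\subseteq W$, $\theta(K)\ge\varepsilon$ and $\mathrm{fail}_g(K,W)\le\eta_i$. At an input, every accepted set is explained by the positive part of an accepting term, since $\theta(T^+)\ge(mM)^{-r}\ge\varepsilon$.

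Call $X$ *bad for $g$* if $g$ accepts an unexplained subset of $X$, but no child of $g$ does.

**Claim.** *$\Pr[X\text{ is bad for }g]\le\varepsilon$.*

*Proof of claim.* Suppose not, and let $g$ have height $i+1$. For each bad $X$, fix an accepted and unexplained $W\subseteq X$. The explanations at one or two children give a set $B\subseteq W$ with $\theta(B)\ge\varepsilon^2$ and $\mathrm{fail}_g(B,W)\le2\eta_i$.

Choose an inclusion-maximal $K$ with $\theta(K)\ge\varepsilon$ and
$$\Pr[X\text{ is bad and }K\subseteq W]>\varepsilon\,\theta(K).$$
The empty set qualifies, so $K$ exists. Let $(W_1,B_1)$ and $(W_2,B_2)$ be independent samples of $(W,B)$ conditioned on this event.

For every $C$ disjoint from $K$ with $\theta(C)\ge\varepsilon^2$, we have
$$\Pr[C\subseteq W_1]\le\theta(C).\tag{2}$$
Otherwise $K\cup C$ would satisfy the displayed inequality for $K$. Then (1) would give $\theta(K\cup C)>\varepsilon$, contradicting maximality.

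For a set $Y'$, let $F(Y')$ be the probability over $W_2$ that no term of $g$ has $T^+\subseteq K\cup Y'$ and $T^-\cap(W_2\cup Y')=\emptyset$.

With probability at least $1-2\eta_i$, some term has $T^+\subseteq B_1\cup Y$ and $T^-\cap(W_1\cup Y)=\emptyset$. Its negative part avoids $K$, so by (2) it meets $W_2$ with probability at most $w\rho$. Therefore
$$\mathbb E\,F\big(Y\cup(B_1\setminus K)\big)\le2\eta_i+w\rho .$$

By (2), Lemma 1 applies to $B_1\setminus K$, with $\lambda=m^{-1/4}$ and $\ell=48a^8$. It shows that the left-hand side equals $\mathbb E[F(Y)\delta(Y)]$, and that $\Pr[\delta(Y)<1/2]\le e^{-a^4/768}\le\rho$. Hence
$$\mathbb E_{W_2}\,\mathrm{fail}_g(K,W_2)=\mathbb E\,F(Y)\le2(2\eta_i+w\rho)+\rho\le\eta_{i+1}.$$
So $K$ explains some value of $W_2$, a contradiction. *(end proof of claim)*

With probability at least $1-N^{c_0a}\varepsilon$, the set $X$ is bad for no gate. Suppose that in this case $h(X_{\Lambda'})=1$. Then some $K$ explains $X_{\Lambda'}$ at the output, so the output accepts $Y\cup K$ with probability at least $1/2$. It follows that
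$$\Pr[h(Y)=1]\ge\tfrac12\pi(K)\ge\tfrac12\varepsilon^{1/(10r)}=\tfrac12N^{-1/10},$$
contrary to the hypothesis. ∎

### Proof of Theorem 10

We use the switching lemma [16] in the following form. Take a DNF of width $w$. Leave each variable free with probability $p$, and otherwise fix it uniformly. Then the result has decision-tree depth at least $r$ with probability at most $(10pw)^r$.

Put $p=N^{-1/4}$ and $t=24a$, and sample all $X_c$ and $Y_c$. Independently, make each node *starred* with probability $p$, and otherwise *full* or *empty* with equal probability. Finally, make each starred node *live* with probability $p$.

A full node receives $Y_c$. A live node receives $X_c$ when $y_c=1$. In every other case the node receives the empty content.

Fix one of the given functions $h$ and a set $Q$ of at most $t$ nodes. Let $I_Q$ be the input that gives $X_c$ to the nodes of $Q$, gives $Y_c$ to the full nodes outside $Q$, and is otherwise empty. Let $\mathcal F$ consist of the starred, full and empty statuses, together with the contents used in $I_Q$. We define a set $H_Q$ of nodes outside $Q$ that depends only on $\mathcal F$.

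*Case $h(I_Q)=1$.* Let $H_Q$ consist of the nodes outside $Q$ that occur in the first satisfied term of the DNF of $h$. Then $|H_Q|\le w\le N^{1/6}$.

*Case $h(I_Q)=0$.* Let $J$ be the first smallest set of starred nodes outside $Q$ such that $h$ stays 0 whenever any starred nodes outside $Q\cup J$ receive their $Y_c$.

For fixed contents, $h$ is a DNF of width $w$ in the bits that say which nodes outside $Q$ receive $Y_c$. So, by the switching lemma, the probability that we are in this case with $|J|\ge r$ is at most $(10pw)^r\le N^{-r/8}$.

Give node $c$ the *weight* $\Pr[c\in J\mid\mathcal F]$. By Markov's inequality, the total weight is at most $r+1$, except with probability $N^{a-r/8}$. Let $H_Q$ consist of the nodes of weight greater than $N^{-1/8}$. Outside the exceptional event, $|H_Q|\le N^{1/6}$.

In both cases, let $\Lambda_Q$ be the set of live nodes outside $Q\cup H_Q$.

**Claim.** *Except with probability $N^{-\Omega(r)}$, the following hold:*

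1. *$|H_Q|\le N^{1/6}$, and $H_Q$ has fewer than $r$ live nodes.*
2. *$h(I_Q\cup X_{\Lambda'})=h(I_Q)$ for every $\Lambda'\subseteq\Lambda_Q$.*

*Proof of claim.* Given $\mathcal F$, the starred nodes become live independently. So if $|H_Q|\le N^{1/6}$, it contains $r$ live nodes with probability at most $(N^{1/6}p)^r=N^{-r/12}$.

The second assertion is immediate if $h(I_Q)=1$. Suppose that $h(I_Q)=0$ and that the total weight is at most $r+1$. The weight of $\Lambda_Q$, multiplied by $N^{1/8}$, is a sum of independent variables in $[0,1]$ with mean $\mu\le(r+1)N^{-1/8}$. By the Chernoff bound, this sum exceeds $r$ with probability at most $(e\mu/r)^r\le N^{-r/12}$.

Condition on $\mathcal F$ and on a set of live nodes for which the sum is at most $r$. The contents of the nodes in $\Lambda_Q$ still have their original distributions, and
$$\Pr[h(I_Q\cup Y_{\Lambda_Q})=1]\le\Pr[J\cap\Lambda_Q\ne\emptyset]\le rN^{-1/8}<\tfrac12N^{-1/10}.$$
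Fixing the variables outside $\Lambda_Q$ keeps $h$ shallow, so Lemma 9 gives the second assertion. *(end proof of claim)*

There are $N^{O(a^2)}$ pairs $(h,Q)$, and $r=a^3$. So with probability $1-o(1)$, the claim holds for all of them. Three further events have probability $1-o(1)$.

- No $h$ has a *chain* of $t$ live nodes, that is, a sequence with $c_{i+1}\in H_{\{c_1,\dots,c_i\}}$ for $0\le i<t$. The sets $H_Q$ do not depend on which starred nodes are live. Given their size bounds, the failure probability is at most $N^a(N^{1/6}p)^t=N^{-a}$.
- Every $Y_c$ gives value 0. A fixed polynomial graph is present with probability $m^{-m/(20r)}$, so the failure probability is at most $N^am^{a^9-m/(20r)}$.
- Every bundle has at least $M$ live nodes. This follows from the Chernoff bound, since the mean is $N^{1/2}$.

Fix an outcome with all these properties. Select $M$ live nodes in each bundle, and set $y_c=0$ for the other live nodes. The nodes now have the required values.

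It remains to show that each $h$ is simple. Given an assignment $y$, start with $Q=\emptyset$. While $H_Q$ contains a live node with $y_c=1$, add one such node to $Q$. This stops with $|Q|<t$.

Fix $y$ on $Q$ and on the live nodes of $H_Q$, where it is 0. These are at most $t+r\le2r$ variables, and by the claim they determine the value of $h$. So $h$ and its negation both have DNFs of width at most $2r$. ∎

### Proof of Theorem 12

Let $B=\lceil n^{1/(j-1)}\rceil+1$. We prove the following by induction on $i$. Every connected subquery $p$ with at most two answer variables and fewer than $B^i$ other variables has a $\Sigma_{i+1}$-rewriting of size $n^{O(i+1)}$ with $O(B)$ variables. The theorem is the case $i=j-1$. For $i=0$, the subquery is a conjunction of basic statements.

For $i>0$, choose a nonempty set $S$ of $O(B)$ variables, including the answer variables, such that every component of $p-S$ has fewer than $B^{i-1}$ variables and at most two neighbours. To find $S$, cut off subtrees bottom-up and close under least common ancestors.

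A *patch* is a connected set $C$ of variables outside $S$ that has at most two neighbours. There are $O(n^2)$ patches. Let $p_C$ consist of the atoms that meet $C$, with the neighbours of $C$ as answer variables.

For individuals $(x_y)_{y\in S}$, consider the following polynomially many bits: their equalities, the basic statements entailed for them, and the entailment of each $p_C$ at them. Let $F$ be the function of these bits that is 1 iff there are a set $Z\supseteq S$ and a map $h$ on $Z$ such that:

- $h$ takes its values among the $x_y$ and the nulls of depth at most $2|\mathcal T|+|q|$ below them;
- $h$ sends each answer variable $y$ to $x_y$ and satisfies the atoms inside $Z$;
- every component $C$ of $p-Z$ is a patch, and $h$ sends its neighbours to individuals at which $p_C$ is entailed.

Then $p$ is entailed iff $F=1$ for some choice of the $x_y$ for the non-answer variables $y$. One direction follows by gluing homomorphisms.

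For the other, take a homomorphism, and let $x_y$ be the individual at or above the image of $y$. Let $Z$ be the least superset of $S$ that contains all neighbours of those of its members that are mapped to nulls. The neighbours of a component $C$ of $p-Z$ are then mapped to individuals. Each of them is connected to $S$ within $Z$. Since $p$ is a tree, distinct neighbours of $C$ lead to distinct neighbours of the component of $p-S$ that contains $C$. So $C$ is a patch.

Given $p$ and $\mathcal T$, the function $F$ is computable in NP. By assumption, it has a polynomial-size Boolean formula. Substitute the $\Sigma_i$-rewritings of the bits, and existentially quantify the $x_y$ for the non-answer variables. Every subformula has $O(B)$ free variables, so renaming gives the required rewriting. ∎
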